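# Limits and Sharp Rates for Interior Point Sensitivities in Optimal Control without Strict Complementarity

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider smooth parameter dependent optimal control problems with a pointwise lower bound on a scalar control. The Hessian is assumed to be the sum of a positive multiplier and a smoothing operator and to satisfy a strong second order condition. Without any complementarity assumption, we show that the parametric sensitivities of the interior point approximations converge in $L_q$, $1\le q<\infty$, and we determine the limit. It equals the directional derivative of the solution exactly when that derivative is two-sided. Upper and lower error bounds give sharp rates under a measure condition that does not restrict the weakly active set. Under additional smoothing and regularity assumptions, and if the active set has a transversal boundary, the error away from that boundary is $O(\mu|\ln\mu|)$ in the barrier parameter $\mu$. The earlier bound was $O(\mu^{1/4})$.

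**AMS MSC 2020:** 90C51, 90C31, 49K40

**Keywords:** interior point methods, parametric sensitivity, optimal control, weakly active constraints

## 1 Introduction

Our subject is the family of problems

$$\min_{u\in L_\infty(\Omega)} J(u;p)\quad\text{s.t. } u\ge a \text{ a.e. on }\Omega, \tag{1}$$

in which $u$ is a control and $p$ a parameter. A typical $J$ is the reduced objective of an elliptic control problem. Writing $G=J_u$ for the $L_2$ gradient, we consider the system

$$G(u,p)=\eta,\qquad (u-a)\,\eta=\mu,\qquad u\ge a,\quad \eta\ge0. \tag{2}$$

For $\mu=0$ this is the first order optimality system of (1). For $\mu>0$ its solutions $v(p,\mu)=(u(p,\mu),\eta(p,\mu))$ form the central path, which function space interior point methods follow [12, 15, 16, 17]. The solution $v(p,0)$ is in general only directionally differentiable in $p$ [9, 6]. The relaxed solution $v(p,\mu)$ is differentiable, and its sensitivity $v_p(p,\mu)$ in a given direction costs one additional linear solve. It is therefore natural to ask what this quantity approximates, and how well.

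In finite dimensions, convergence of barrier sensitivities under strict complementarity goes back to Fiacco [4]. Recent consistency results for barrier and penalty smoothing also assume strict complementarity [5, 7, 8]. When it fails, the central path is known to move on the scale $\sqrt\mu$ [10, 18], and Jacobians of smoothing functions approach a generalized Jacobian [2]. Smoothing without strict complementarity has been studied for the control of obstacle problems in [11].

The closest earlier work is that of Griesse and Weiser [6]. They take $J$ convex and quadratic, and assume that the reference solution $(u^*,\eta^*)$ satisfies the strong complementarity condition (cf. [14])

$$|\{u^*-a+\eta^*\le\tau\}|\le c\,\tau^r\quad\text{for all }\tau>0 \tag{3}$$

with some $0<r\le1$. Their main result [6, Theorem 4.8] bounds the error of the sensitivities in $L_q$, $2\le q<\infty$, by $c\mu^{r/(2q)}$. On sets where $u^*-a+\eta^*$ is bounded away from zero they obtain the uniform bound $c\mu^{r/4}$ [6, Theorem 4.9]. We know of no later improvement of these estimates. Condition (3) forces the weakly active set to be a null set, and it is used in [6] even for the existence of the limit.

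We remove this condition. Our standing hypothesis, Assumption 2.1, consists of smoothness requirements and a strong second order condition. It covers the setting of [6] as well as nonconvex problems. Under this hypothesis we prove the following.

1. The interior point sensitivities converge in $L_q$ for every $1\le q<\infty$. The limit is determined by an auxiliary barrier problem on the weakly active set. It is the true directional derivative if and only if the two one-sided derivatives agree (Theorem 4.2).
2. If (3) is required only outside the weakly active set, convergence to this limit still has order $r/(2q)$ in the range treated in [6]. We find the sharp orders for all $r>0$ and $1\le q<\infty$. If the limit sensitivity is bounded away from zero in the transition region, the measure condition is also necessary for the order $r/(2q)$ (Corollary 4.3).
3. If $G'$ is also Lipschitz in $p$, the one-sided derivative at a kink is recovered by shifting the parameter by a distance $t\to0$. This works if and only if $t/\sqrt\mu\to\infty$ (Theorem 4.4).
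4. Under the additional smoothing, regularity and transversality conditions of Assumption 4.5, the error away from the boundary of the active set is $O(\mu|\ln\mu|)$. A pointwise rounding of the computed sensitivity then doubles the $L_q$ order from $1/(2q)$ to $1/q$, up to a logarithm (Theorem 4.6).

The proofs use the pointwise elimination of the control from [17, 12] and the $\sqrt\mu$ scaling known from [10, 18]. In contrast to [6], we do not integrate derivatives along the central path. We compare sensitivities through an exact identity, which also yields lower bounds and preserves a cancellation across the boundary of the active set.

Section 2 fixes the setting and reduces (2) to one equation. Section 3 constructs the limits of the sensitivities, and Section 4 contains the convergence theorems. Section 5 proves sharpness and treats a semilinear elliptic problem.

We write $\|\cdot\|_q$ for the norm of $L_q=L_q(\Omega)$, and use $|v|=\max\{|u|,|\eta|\}$ pointwise for pairs. We put $\bar q=1$ for $q\le2$ and $\bar q=2$ for $q>2$. Constants $c>0$ may change from line to line and may depend on $q$, but not on $\mu$ or $t$. The notation $X\asymp Y$ means $c^{-1}Y\le X\le cY$.

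## 2 Problem Setting

Let $\Omega\subset\mathbb R^n$ be a bounded domain, $P$ a normed space, and $a\in L_\infty$. Fix $p^*\in P$ and a solution $v^*=(u^*,\eta^*)\in L_\infty\times L_\infty$ of (2) for $p=p^*$ and $\mu=0$. The inactive, strongly active and weakly active sets are

$$\Omega_i=\{u^*>a\},\qquad\Omega_+=\{\eta^*>0\},\qquad\Omega_0=\{u^*=a,\ \eta^*=0\}.$$

Their characteristic functions are $\chi_i,\chi_+,\chi_0$. Let $H=\{\xi\in L_2:\xi=0\text{ on }\Omega_+\}$. The following assumption is in force throughout.

**Assumption 2.1.**

(a) $G$ is Fréchet differentiable from a neighborhood of $(u^*,p^*)$ in $L_\infty\times P$ into $L_\infty$, and $G_u$ is continuous.

(b) $A:=G_u(u^*,p^*)=\alpha I+K$, where $\alpha\in L_\infty$ has positive essential infimum and $K:L_2\to L_\infty$ is bounded and symmetric in $L_2$. There is $\delta>0$ with $\langle\xi,A\xi\rangle\ge\delta\|\xi\|_2^2$ for all $\xi\in H$.

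(c) With $B(u,p)=G'(u,p)-G'(u^*,p^*)$, we have for $u$ near $u^*$ and $1\le q\le\infty$

$$\|B(u,p^*)(\xi,\pi)\|_q\le c\,\|u-u^*\|_q\,(\|\xi\|_\infty+\|\pi\|).$$

**Remark 2.2.** The hypotheses of [6] imply Assumption 2.1. There $G(u,p)=A(p)u+f(p)$, where $A(p)$ has the form in (b) with $K$ positive semidefinite. By [6, Assumption 3.1], $G$ is differentiable in $p$ and Lipschitz in $p$ uniformly for $u$ near $u^*$, and $G_p(\cdot,p^*)$ is continuous. Hence $A(\cdot)$ is Lipschitz in the operator norm on $L_\infty$, which gives (a). Moreover, $B(u,p^*)(\xi,\pi)=(A_p\pi)(u-u^*)$. The operator $A_p\pi$ is symmetric and bounded by $c\|\pi\|$ on $L_\infty$. The same bound holds on $L_1$ by duality and on $L_q$ by interpolation, which gives (c).

Replacing $(u,\eta)$ by $(\alpha^{1/2}(u-a),\alpha^{-1/2}\eta)$ preserves the form of (2) and Assumption 2.1, and changes all errors by bounded factors. In Sections 2–4 we therefore assume $a=0$ and $\alpha=1$. By duality, $\|Kb\|_2\le c\|b\|_1$. Consequently,

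$$\|Kb\|_q\le c\|b\|_{\bar q}\le c\|b\|_q,\qquad1\le q\le\infty. \tag{4}$$

We use the Chen–Harker–Kanzow–Smale smoothing function (see [2])

$$\phi_\mu(s)=\tfrac12\big(s+\varrho(s)\big),\qquad\varrho(s)=\sqrt{s^2+4\mu}.$$

It is convex, nondecreasing and 1-Lipschitz, with $\phi_0(s)=s^+$ and $\phi_\mu(s)-s=\phi_\mu(-s)$. For $\mu>0$, direct computation gives

$$\phi_\mu'=\frac{\phi_\mu}{\varrho},\qquad\phi_\mu''=\frac{2\mu}{\varrho^3},\qquad\phi_\mu-s\phi_\mu'=\frac{2\mu}\varrho,\qquad\frac\mu\varrho\le\phi_\mu-\phi_0\le\frac{2\mu}\varrho\le\sqrt\mu. \tag{5}$$

The number $2\phi_\mu'(s)-1$ is the first component of the unit vector in the direction $(s,2\sqrt\mu)$. The inequality $\big|X/|X|-Y/|Y|\big|\le2|X-Y|/|Y|$ thus yields

$$|\phi_\mu'(s)-\phi_\mu'(\tilde s)|\le|s-\tilde s|/\varrho(\tilde s). \tag{6}$$

Put $z=u-\eta$, $z^*=u^*-\eta^*$ and $d=z-z^*$. Note that $|z^*|=u^*+\eta^*$. The last three conditions in (2) are equivalent to $u=\phi_\mu(z)$. With

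$$\rho(u,p)=G(u^*,p^*)+A(u-u^*)-G(u,p),$$

system (2) becomes

$$d+K(u-u^*)=\rho(u,p),\qquad u=\phi_\mu(z^*+d). \tag{7}$$

We split $u-u^*$ into a principal part and a remainder,

$$\Psi_\mu(d)=\chi_i\,d+\chi_0\,\phi_\mu(d),\qquad e=e_\mu(d)=\phi_\mu(z^*+d)-u^*-\Psi_\mu(d).$$

Then (7) reads

$$d+K\Psi_\mu(d)=\rho(u,p)-Ke. \tag{8}$$

Errors will be measured by the weight

$$\nu_\epsilon=(1-\chi_0)\,\frac{\epsilon}{\epsilon+|z^*|},\qquad\epsilon>0.$$

By dominated convergence, $\|\nu_\epsilon\|_q\to0$ as $\epsilon\to0$ for every $q<\infty$. This needs no complementarity assumption.

**Lemma 2.3.** *Let $L\ge1$, $0\le\mu\le\epsilon^2$ and $\|d\|_\infty\le L\epsilon$. Then, almost everywhere,*

$$0\le e_\mu(d)\le c\,\epsilon\nu_\epsilon\qquad\text{and, if }\mu>0,\qquad|\phi_\mu'(z^*+d)-\Psi_\mu'(d)|\le c\,\nu_\epsilon^2 .$$

*If $\mu=\epsilon^2$, the two quantities are also bounded below by $c^{-1}\epsilon\nu_\epsilon$ and $c^{-1}\nu_\epsilon^2$, respectively. The constant depends only on $L$.*

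*Proof.* Both quantities vanish on $\Omega_0$. Elsewhere they equal $\phi_\mu(s)$ and $\phi_\mu'(s)$ with $s=-|z^*|-\operatorname{sgn}(z^*)\,d$.

If $|z^*|\ge2L\epsilon$, then $s\le-|z^*|/2$ and $\varrho(s)\ge(\epsilon+|z^*|)/3$. The upper bounds follow from $\phi_\mu(s)\le2\mu/\varrho(s)$ and $\phi_\mu'=\phi_\mu/\varrho$. If $0<|z^*|<2L\epsilon$, they follow from $\nu_\epsilon\ge1/(1+2L)$, $\phi_\mu(s)\le(L+1)\epsilon$ and $\phi_\mu'\le1$.

For the lower bounds, note that $\phi_\mu$ and $\phi_\mu'$ increase and that $s\ge s_0:=-|z^*|-L\epsilon$. Now apply (5) at $s_0$, where $\varrho(s_0)\le|z^*|+(L+2)\epsilon$. $\square$

**Lemma 2.4.** *There are $\sigma,c>0$ such that the following holds for $1\le q\le\infty$.*

*(a) Let $\Psi(x,s)$ be measurable in $x$, nondecreasing and 1-Lipschitz in $s$, and zero for $x\in\Omega_+$, with $\Psi(\cdot,0)\in L_\infty$. Then $\zeta+K\Psi(\zeta)=b$ has a unique solution $\zeta\in L_\infty$ for each $b\in L_\infty$. Solutions for two right hand sides satisfy $\|\zeta_1-\zeta_2\|_q\le c\|b_1-b_2\|_q$.*

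*(b) Call a measurable $\theta:\Omega\to[0,1]$ admissible if $\|\chi_+\theta\|_2\le\sigma$. For admissible $\theta$, the inverse $R_\theta=(I+K\theta)^{-1}$ exists on $L_\infty$, and $\|R_\theta b\|_q\le c\|b\|_q$.*

*Proof.* We use the fixed point form of the modulus method [1]. Let $K_H$ be the compression of $K$ to $H$. Its spectrum is a compact subset of $(-1,\infty)$, so $(2+K_H)^{-1}K_H$ has norm less than one. The function $M(s)=2\Psi(s)-s$ is 1-Lipschitz. On $\Omega\setminus\Omega_+$, the equation in (a) is equivalent to

$$\zeta=(2+K_H)^{-1}\big(2b-K_HM(\zeta)\big),$$

whose right hand side is a contraction. On $\Omega_+$ the equation then defines $\zeta$ explicitly. Thus each $b\in L_2$ gives a unique $\zeta\in L_2$, which is Lipschitz in $b$ with a constant independent of $\Psi$. If $b$ is bounded, so is $\zeta=b-K\Psi(\zeta)$.

In particular, $I+K(1-\chi_+)\theta$ has a uniformly bounded inverse on $L_2$. Since

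$$\|K\chi_+\theta b\|_2\le c\|\chi_+\theta b\|_1\le c\sigma\|b\|_2,$$

the same is true of $I+K\theta$ if $\sigma$ is small. By (4), the identities

$$R_\theta b=b-K\theta R_\theta b=b-R_\theta K\theta b$$

give (b) for $q\ge2$ and $q\le2$, respectively.

Finally, in (a) we have $\zeta_1-\zeta_2=R_\theta(b_1-b_2)$, where $\theta$ is the difference quotient of $\Psi$, set to zero where $\zeta_1=\zeta_2$. This $\theta$ vanishes on $\Omega_+$, so (b) applies. $\square$

**Lemma 2.5.** *There is $\epsilon_0>0$ such that, for $p$ near $p^*$ and small $\mu\ge0$, system (2) has exactly one solution $v(p,\mu)$ with $\|d\|_\infty\le\epsilon_0$. It satisfies*

$$\|d\|_\infty+\|v(p,\mu)-v^*\|_\infty\le c\,(\|p-p^*\|+\sqrt\mu).$$

*For $\mu>0$, the function $\theta=\phi_\mu'(z)$ is admissible, and $v(\cdot,\mu)$ is Fréchet differentiable with $\|z_p\|_{P\to L_\infty}\le c\|G_p(u,p)\|_{P\to L_\infty}$.*

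*Proof.* Let $\|d\|_\infty\le\epsilon_0$ and $\mu\le\epsilon_0^2$. Define $T(d)$ as the solution $\zeta$ of

$$\zeta+K\Psi_\mu(\zeta)=\rho(\phi_\mu(z^*+d),p)-Ke_\mu(d).$$

By Lemma 2.3, $|e_\mu(d_1)-e_\mu(d_2)|\le c\nu_{\epsilon_0}^2|d_1-d_2|$ for $\mu>0$, and by continuity also for $\mu=0$. Lemma 2.4 shows that $T$ has Lipschitz constant at most $c(\sup\|\rho_u\|+\|\nu_{\epsilon_0}^2\|_2)$ in $L_\infty$. Since $\rho_u(u^*,p^*)=0$, this is at most $1/2$ when $\epsilon_0$ and $\|p-p^*\|$ are small.

Furthermore, $\|T(0)\|_\infty\le c(\sqrt\mu+\|p-p^*\|)$ by (5) and the differentiability of $\rho$. The contraction principle gives existence, uniqueness and the estimate.

We have $\|\chi_+\theta\|_2\le c\|\nu_{\epsilon_0}^2\|_2$, so $\theta$ is admissible for small $\epsilon_0$. The derivative of (7) with respect to $d$ is $I+K\theta-\rho_u\theta$. Its inverse is uniformly bounded on $L_\infty$, because $\rho_u$ is small. The implicit function theorem completes the proof. $\square$

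In the strictly convex setting of [6], system (2) has only one solution, so $v(p,\mu)$ is the central path considered there.

## 3 Parametric Sensitivity Analysis

Fix a direction $\delta p$ with $\|\delta p\|\le1$ and put $h=-G_p(u^*,p^*)\delta p$. From now on, $v_p(p,\mu)$ denotes the derivative in this direction. Constants do not depend on $\delta p$ unless stated otherwise.

All sensitivities that occur have the form

$$\mathcal V(\theta,b)=\big(\theta w,\,(\theta-1)w\big),\qquad w=R_\theta b. \tag{9}$$

Indeed, differentiating (7) for $\mu>0$ gives, with $w=u_p-\eta_p$,

$$v_p(p,\mu)=\mathcal V(\theta,h+k),\qquad\theta=\phi_\mu'(z),\qquad k=-B(u,p)(\theta w,\delta p). \tag{10}$$

**Lemma 3.1.** *Let $\theta,\tilde\theta$ be admissible, $w=R_\theta b$ and $\tilde w=R_{\tilde\theta}\tilde b$. Put $g=(\theta-\tilde\theta)\tilde w$ and $\Delta=\mathcal V(\theta,b)-\mathcal V(\tilde\theta,\tilde b)$. Then*

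$$w-\tilde w=R_\theta(b-\tilde b-Kg),\qquad\Delta=(g,g)+(\theta,\theta-1)(w-\tilde w).$$

*In particular, $|g|\le|\Delta|$ almost everywhere, and $\|\Delta\|_q\le c(\|g\|_q+\|b-\tilde b\|_q)$ for $1\le q\le\infty$.*

*Proof.* The first identity follows from $(I+K\theta)\tilde w=\tilde b+Kg$, and the second from (9). The second shows that $g=(1-\theta)\Delta_1+\theta\Delta_2$, whence $|g|\le|\Delta|$. The upper bound follows from (4) and Lemma 2.4. $\square$

For $t,\mu\ge0$, let $\zeta(t,\mu)$ solve

$$\zeta+K\Psi_\mu(\zeta)=t\,h. \tag{11}$$

This is the linearized problem with a barrier on the weakly active set only. Lemma 2.4 gives $\|\zeta(t,\mu)\|_\infty\le c(t+\sqrt\mu)$, and uniqueness gives $\zeta(st,s^2\mu)=s\,\zeta(t,\mu)$ for $s>0$.

The differentiability statement in the next lemma is known in closely related settings [9], [6, Theorem 3.2]. We include it because we need the formula.

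**Lemma 3.2.** *Let $p=p^*+t\,\delta p$, and let $\epsilon=t+\sqrt\mu>0$ be small. Then, for $1\le q\le\infty$,*

$$\|d-\zeta(t,\mu)\|_q\le c\,\big(\|\rho(u,p)-th\|_q+\epsilon\|\nu_\epsilon\|_{\bar q}\big). \tag{12}$$

*The limit $v'(\delta p)=\lim_{t\searrow0}t^{-1}(v(p^*+t\,\delta p,0)-v^*)$ exists in $L_q$ for $q<\infty$. With $\dot z=\zeta(1,0)$ and $\dot\theta=\chi_i+\chi_0\chi_{\{\dot z>0\}}$, it is given by*

$$v'(\delta p)=\big(\Psi_0(\dot z),\Psi_0(\dot z)-\dot z\big)=\mathcal V(\dot\theta,h).$$

*Proof.* Apply Lemma 2.4(a) to (8) and (11), and estimate $Ke$ by (4) and Lemmas 2.3 and 2.5. This gives (12).

For $\mu=0$, Fréchet differentiability of $G$ gives $\|\rho-th\|_\infty=o(t)$. Hence $d/t\to\dot z$ in $L_\infty$. Moreover, $\|e\|_q/t\le c\|\nu_t\|_q\to0$ for $q<\infty$. The formula follows from $u-u^*=\Psi_0(d)+e$ and $\eta-\eta^*=u-u^*-d$. $\square$

We can now define the limits of the interior point sensitivities. For $0\le\lambda<\infty$ put

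$$\theta_\lambda=\Psi_1'(\zeta(\lambda,1)),\qquad w_\lambda=R_{\theta_\lambda}h,\qquad V_\lambda=\mathcal V(\theta_\lambda,h).$$

Then $\|w_\lambda\|_\infty\le c$ uniformly in $\lambda$. Since $\theta_0$ does not depend on $\delta p$, the pair $V_0$ is linear in $\delta p$.

Let $\mu>0$, $\lambda=t/\sqrt\mu$ and $\zeta=\zeta(t,\mu)$. By scaling, $\theta_\lambda=\Psi_\mu'(\zeta)$. By (5), $|\Psi_\mu(\zeta)-\theta_\lambda\zeta|\le\sqrt\mu$. Inserting this into (11) and applying $R_{\theta_\lambda}$, we obtain

$$\|\zeta(t,\mu)-t\,w_\lambda\|_\infty\le c\sqrt\mu. \tag{13}$$

**Remark 3.3.** The pair $V_0=(\delta u,\delta\eta)$ has a variational description. The function $\xi=\Psi_1(\zeta(0,1))$ belongs to $H$ and lies between two positive constants on $\Omega_0$. It satisfies $A\xi=0$ on $\Omega_i$ and $A\xi=1/\xi$ on $\Omega_0$. By strict convexity it is the unique solution of

$$\min_{\xi\in H}\ \tfrac12\langle\xi,A\xi\rangle-\int_{\Omega_0}\ln\xi\,dx.$$

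On $\Omega_0$ we have $(1-\theta_0)/\theta_0=\xi^{-2}$. Hence $\delta\eta=A\delta u-h$, and $\delta u$ solves

$$\min_{\delta u\in H}\ \tfrac12\langle\delta u,A\delta u\rangle+\tfrac12\int_{\Omega_0}\frac{\delta u^2}{\xi^2}\,dx-\langle h,\delta u\rangle.$$

The sign constraint on $\Omega_0$ in the problem for the directional derivative is thus replaced by a quadratic term. Both problems have the same form in the original variables.

The distance between $V_\lambda$ and the directional derivative is governed by the size of the kink,

$$\kappa_q=\|v'(\delta p)+v'(-\delta p)\|_q.$$

**Proposition 3.4.** *(a) For $\lambda>0$ we have $\|V_\lambda-v'(\delta p)\|_\infty\le c/\lambda$.*

*(b) For each $\Lambda\ge0$ there is $c_\Lambda>0$ such that, for $0\le\lambda\le\Lambda$ and $1\le q\le\infty$,*

$$c_\Lambda^{-1}\kappa_q\le\|V_\lambda-v'(\delta p)\|_q\le c\,\kappa_q.$$

*Proof.* (a) Take $t=1$, $\mu=\lambda^{-2}$ and $\zeta=\zeta(1,\mu)$. Since $|\Psi_\mu-\Psi_0|\le\sqrt\mu$, Lemma 2.4 gives $\|\zeta-\dot z\|_\infty\le c\sqrt\mu$. By (13), we have in $L_\infty$

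$$w_\lambda=\dot z+O(\sqrt\mu),\qquad\theta_\lambda w_\lambda=\Psi_\mu(\zeta)+O(\sqrt\mu)=\Psi_0(\dot z)+O(\sqrt\mu).$$

(b) The function $g=(\theta_\lambda-\dot\theta)\dot z$ vanishes outside $\Omega_0$. On $\Omega_0$ we have $\dot\theta\in\{0,1\}$, whereas $\theta_\lambda$ stays away from $0$ and $1$ because $\|\zeta(\lambda,1)\|_\infty\le c(1+\Lambda)$. Lemma 3.1 therefore gives the claim with $\|\chi_0\dot z\|_q$ in place of $\kappa_q$.

It remains to compare these two numbers. On $\Omega_0$, both components of $v'(\pm\delta p)$ are nonnegative and $|v'(\delta p)|=|\dot z|$. Hence $\|\chi_0\dot z\|_q\le\kappa_q$.

Conversely, $\Psi_0(\dot z)+\Psi_0(-\dot z)=\chi_0|\dot z|$, so

$$-\dot z+K\Psi_0(-\dot z)=-h+K\chi_0|\dot z|.$$

Let $\dot z_-$ belong to the direction $-\delta p$. Lemma 2.4 gives $\|\dot z+\dot z_-\|_q\le c\|\chi_0\dot z\|_q$. Together with $|\Psi_0(\dot z)+\Psi_0(\dot z_-)|\le\chi_0|\dot z|+|\dot z+\dot z_-|$, this shows $\kappa_q\le c\|\chi_0\dot z\|_q$. $\square$

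Every linear function of the direction misses one of $v'(\pm\delta p)$ by at least $\kappa_q/2$. Up to a constant factor, $V_0$ is therefore a best linear approximation of the directional derivative.

## 4 Convergence of Parametric Sensitivities

We begin with an estimate that is uniform in the parameter and in $\mu$. When $p\ne p^*$, it requires the additional condition

$$\|G'(u,p)-G'(u,p^*)\|_{L_\infty\times P\to L_\infty}\le c\,\|p-p^*\|\quad\text{near }(u^*,p^*). \tag{14}$$

**Lemma 4.1.** *Let $t\ge0$ and $\mu>0$ be small, and assume (14) if $t>0$. Put $p=p^*+t\,\delta p$, $\epsilon=t+\sqrt\mu$ and $\lambda=t/\sqrt\mu$. Then, for $1\le q\le\infty$,*

$$\|v_p(p,\mu)-V_\lambda\|_q\le c\,\big(\|\nu_\epsilon^2w_\lambda\|_q+\|\nu_\epsilon\|_{\bar q}+\epsilon\big).$$

*Proof.* By Assumption 2.1(c) and (14), $G_p(u,p)$ is bounded. Lemma 2.5 thus gives $\|w\|_\infty\le c$ and $\|u-u^*\|_\infty\le c\epsilon$. The mean value inequality, applied first in $u$ and then in $p$, yields

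$$\|\rho(u,p^*)\|_q\le c\epsilon\|u-u^*\|_q,\qquad\|\rho(u,p)-\rho(u,p^*)-th\|_\infty\le c\,t\epsilon.$$

With $k$ from (10), we conclude that

$$\|k\|_q+\epsilon^{-1}\|\rho(u,p)-th\|_q\le c\,(t+\|u-u^*\|_q)\le c\epsilon. \tag{15}$$

Write $\zeta=\zeta(t,\mu)$. Then (12) gives $\|d-\zeta\|_q\le c\epsilon(\epsilon+\|\nu_\epsilon\|_{\bar q})$.

By Lemma 3.1 it suffices to estimate $g=(\theta-\theta_\lambda)w_\lambda$. Outside $\Omega_0$ we have $\theta_\lambda=\chi_i=\Psi_\mu'(d)$, so $|g|\le c\nu_\epsilon^2|w_\lambda|$ by Lemma 2.3.

On $\Omega_0$ we have $\theta=\phi_\mu'(d)$ and $\theta_\lambda=\phi_\mu'(\zeta)$. By (13),

$$\epsilon|w_\lambda|\le|\zeta|+c\sqrt\mu\le c\,\varrho(\zeta).$$

Inequality (6) now gives

$$|g|\le\frac{|d-\zeta|\,|w_\lambda|}{\varrho(\zeta)}\le c\,\frac{|d-\zeta|}{\epsilon}\qquad\text{on }\Omega_0,$$

and the claim follows. $\square$

We now state the main result. In the rest of the paper, $\nu=\nu_{\sqrt\mu}$.

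**Theorem 4.2.** *Suppose that Assumption 2.1 holds.*

*(a) As $\mu\searrow0$, the sensitivities $v_p(p^*,\mu)$ converge to $V_0$ in $L_q$ for every $1\le q<\infty$, uniformly for $\|\delta p\|\le1$.*

*(b) We have $V_0=v'(\delta p)$ if and only if $v'(-\delta p)=-v'(\delta p)$. This holds in particular if $|\Omega_0|=0$.*

*(c) For $1\le q\le\infty$ and small $\mu>0$,*

$$c^{-1}\|\nu^2w_0\|_q\le\|v_p(p^*,\mu)-V_0\|_q\le c\,\big(\|\nu^2w_0\|_q+\mathcal R\big), \tag{16}$$

*where $\mathcal R=\|\nu\|_{\bar q}+\sqrt\mu$. If $|\Omega_0|=0$, one may take $\mathcal R=\sqrt\mu\,\|\nu\|_q$.*

*Proof.* The general upper bound in (16) is Lemma 4.1 with $t=0$, and it implies (a). Part (b) follows from Proposition 3.4(b) and the linearity of $\Psi_0$ when $|\Omega_0|=0$.

For the lower bound, Lemmas 3.1 and 2.3 give, almost everywhere,

$$|v_p(p^*,\mu)-V_0|\ge|(\theta-\theta_0)w_0|\ge c^{-1}\nu^2|w_0|.$$

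Now let $|\Omega_0|=0$. Then $\zeta(0,\mu)=0$ and $u-u^*=\chi_id+e$. By (12), (15) and Lemma 2.3,

$$\|u-u^*\|_q\le c\sqrt\mu\,\big(\|u-u^*\|_q+\|\nu\|_q\big).$$

For small $\mu$ the first term on the right is absorbed. Using (15) again, we get

$$\|k\|_q+\|u-u^*\|_q\le c\sqrt\mu\,\|\nu\|_q. \tag{17}$$

Since $|(\theta-\theta_0)w_0|\le c\nu^2|w_0|$ almost everywhere, Lemma 3.1 gives the improved remainder. $\square$

To obtain rates, we use the measure condition

$$m(\tau):=|\{0<|z^*|\le\tau\}|\le c\,\tau^r\quad\text{for all }\tau>0 \tag{18}$$

with some $r>0$. Condition (3) is equivalent to (18) together with $|\Omega_0|=0$.

**Corollary 4.3.** *Let $1\le q<\infty$, $r>0$ and $E_q(\mu)=\|v_p(p^*,\mu)-V_0\|_q$.*

*(a) If (18) holds and $|\Omega_0|=0$, then*

$$E_q(\mu)\le c\begin{cases}\mu^{r/(2q)},&r<2q,\\ \mu|\ln\mu|^{1/q},&r=2q,\\ \mu,&r>2q.\end{cases}$$

*(b) If (18) holds and $\Omega_0$ is arbitrary, then $E_q(\mu)\le c\,\mu^{\min\{r/(2q),\,1/2\}}$ unless $r=q=1$. In that case $E_1(\mu)\le c\sqrt\mu\,|\ln\mu|$.*

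*(c) Conversely, let $|w_0|$ be bounded away from zero on $\{0<|z^*|\le\tau_0\}$ for some $\tau_0>0$. If $E_q(\mu)=O(\mu^{r/(2q)})$, then (18) holds.*

*Proof.* For $s>0$ and small $\epsilon$, Fubini's theorem and $m(\tau)\le c\min\{\tau^r,1\}$ give

$$\int_\Omega\nu_\epsilon^s\,dx=s\,\epsilon^s\int_0^\infty\frac{m(\tau)\,d\tau}{(\epsilon+\tau)^{s+1}}\le c\begin{cases}\epsilon^r,&r<s,\\ \epsilon^s|\ln\epsilon|,&r=s,\\ \epsilon^s,&r>s.\end{cases} \tag{19}$$

If $m(\tau)\asymp\tau^r$ for small $\tau$, the reverse inequality holds as well.

Taking $s=2q$ shows that $\|\nu^2\|_q$ obeys the bounds in (a). If $|\Omega_0|=0$, then $\sqrt\mu\le c\nu$ almost everywhere, because $z^*$ is bounded. Hence $\mathcal R\le c\|\nu^2\|_q$, and (a) follows.

For (b), take $s=\bar q$. The norm $\|\nu\|_{\bar q}$ is $O(\mu^{r/(2\bar q)})$, $O(\sqrt\mu|\ln\mu|^{1/\bar q})$ or $O(\sqrt\mu)$, according as $r<\bar q$, $r=\bar q$ or $r>\bar q$. Since $\bar q\le q$, with equality only for $q=1$, each of these is dominated by the asserted bound.

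For (c), note that $\nu\ge1/2$ on $\{0<|z^*|\le\sqrt\mu\}$. The lower bound in (16) gives $m(\sqrt\mu)\le cE_q(\mu)^q$ for small $\mu$. $\square$

At a kink, the unshifted sensitivities miss the directional derivative. The next theorem says exactly how far the parameter must be moved to recover it.

**Theorem 4.4.** *Suppose that Assumption 2.1 and (14) hold, and let $1\le q<\infty$. Let $t_j\ge0$ and $\mu_j>0$ tend to zero. Then*

$$v_p(p^*+t_j\delta p,\mu_j)\to v'(\delta p)\quad\text{in }L_q$$

*if and only if $v'(-\delta p)=-v'(\delta p)$ or $t_j/\sqrt{\mu_j}\to\infty$.*

*If (18) holds with $r<q$, the choice $t=\mu^{q/(2q+2r)}$ gives*

$$\|v_p(p^*+t\,\delta p,\mu)-v'(\delta p)\|_q\le c\,\mu^{r/(2q+2r)}.$$

*Proof.* The bound in Lemma 4.1 tends to zero with $\epsilon$, uniformly in $\lambda$. The asserted convergence is therefore equivalent to $V_{\lambda_j}\to v'(\delta p)$, where $\lambda_j=t_j/\sqrt{\mu_j}$. By Proposition 3.4, this holds if $\kappa_q=0$ or $\lambda_j\to\infty$. It fails if $\kappa_q>0$ and $(\lambda_j)$ has a bounded subsequence.

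For $r<q$, the computation in Corollary 4.3(b) bounds the right hand side in Lemma 4.1 by $c\epsilon^{r/q}$. By Proposition 3.4(a), the total error is at most $c(\epsilon^{r/q}+\sqrt\mu/t)$. For the stated $t$ we have $\epsilon\le2t$, and both terms have the claimed order. $\square$

We return to $p=p^*$ and consider the sets $D_\beta=\{|z^*|\ge\beta\}$, $\beta>0$. There the main error is carried over from the transition region by $K$. The leading error in the transition region is an odd function of $z^*$ times $w_0$. If $z^*$ changes sign transversally, most of it cancels under $K$.

**Assumption 4.5.**

(a) We have $|\Omega_0|=0$ and $\|Kb\|_\infty\le c\|b\|_1$. For $u$ near $u^*$, almost everywhere,

$$|B(u,p^*)(\xi,\pi)|\le c\,\big(|u-u^*|+\|u-u^*\|_1\big)(\|\xi\|_\infty+\|\pi\|).$$

(b) We have $\|Kb\|_{W^{2,1}(\Omega)}\le c\|b\|_1$. The function $z^*$ belongs to $C(\overline\Omega)\cap C^2(\Omega)$, has no zero on $\partial\Omega$, and has nonzero gradient at each of its zeros. The function $w_0$ is locally Lipschitz in $\Omega$.

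We also consider a rounded sensitivity. It uses the familiar primal-dual indicator of the active set [3] and needs no further linear solve:

$$\tilde v_p=\begin{cases}(u_p-\eta_p,\ 0)&\text{where }u>\eta,\\ (0,\ \eta_p-u_p)&\text{where }u\le\eta.\end{cases}$$

Here all quantities are evaluated at $(p^*,\mu)$.

**Theorem 4.6.** *Suppose that Assumptions 2.1 and 4.5(a) hold, so that $V_0=v'(\delta p)$. Then, for small $\mu$,*

$$\|v_p(p^*,\mu)-V_0\|_{L_\infty(D_\beta)}\le c_\beta\|\nu^2\|_1. \tag{20}$$

*Under (18) with $r<2$, this is $O(\mu^{r/2})$. If Assumption 4.5(b) holds as well, then*

$$\|v_p(p^*,\mu)-V_0\|_{L_\infty(D_\beta)}\le c_\beta\,\mu|\ln\mu|, \tag{21}$$

$$\Big|\int_\Omega(v_p(p^*,\mu)-V_0)\,\varphi\,dx\Big|\le c\,\mu|\ln\mu|\,\|\varphi\|_W\quad\text{for }\varphi\in W:=W^{2,1}(\Omega)\cap L_\infty, \tag{22}$$

$$\|\tilde v_p-V_0\|_q\le c\,(\mu|\ln\mu|)^{1/q}\quad\text{for }1\le q<\infty. \tag{23}$$

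*The constants in (21)–(23) depend on a local Lipschitz bound for $w_0$.*

*Proof.* **Step 1: a pointwise bound.** Put $\gamma=\sqrt\mu\|\nu\|_1$ and $g=(\theta-\theta_0)w_0$. Since $\sqrt\mu\le c\nu$, we have $\mu\le c\gamma$ and $\gamma\le c\|\nu^2\|_1$.

Equation (8) reads $d=R_{\theta_0}(\rho-Ke)$. Here $\|\rho\|_\infty\le c\mu$ by (15), and $\|Ke\|_\infty\le c\|e\|_1\le c\gamma$. Thus

$$\|d\|_\infty\le c\gamma,\qquad|u-u^*|\le c(\gamma+\sqrt\mu\,\nu).$$

Assumption 4.5(a) now gives $|k|\le c(\gamma+\sqrt\mu\,\nu)$ and $\|k\|_1\le c\gamma$. By Lemma 3.1,

$$w-w_0=k-R_\theta K\theta k-R_\theta Kg.$$

Therefore

$$|w-w_0|\le c\,\big(\sqrt\mu\,\nu+\gamma+\|Kg\|_\infty\big),\qquad|v_p-V_0|\le|g|+|w-w_0|. \tag{24}$$

Recall that $|g|\le c\nu^2$, so that $\|Kg\|_\infty\le c\|\nu^2\|_1$. Since $\nu\le\sqrt\mu/\beta$ on $D_\beta$, we obtain (20).

**Step 2: integration by parts.** Assume 4.5(b) from now on, and put $\ell=\mu|\ln\mu|$. The zero set of $z^*$ is compact in $\Omega$. Choose $\beta_0>0$ and $\omega\in C_c^\infty(\Omega)$ with $0\le\omega\le1$, such that $\omega=1$ on $\{|z^*|\le\beta_0\}$ and $\nabla z^*\ne0$ on $\operatorname{supp}\omega$.

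The field $X=\omega\nabla z^*/|\nabla z^*|^2$ belongs to $C_c^1$. Let $\Theta:\mathbb R\to\mathbb R$ be Lipschitz and piecewise $C^1$. Then $\omega\Theta'(z^*)=X\cdot\nabla[\Theta(z^*)]$ almost everywhere. For $F\in W^{1,1}_{\rm loc}(\Omega)$, integration by parts gives

$$\Big|\int_\Omega\omega\,\Theta'(z^*)F\,dx\Big|\le c\int_{\operatorname{supp}\omega}|\Theta(z^*)|\,(|F|+|\nabla F|)\,dx. \tag{25}$$

Take $F=1$ and $\Theta(s)=\max\{-\tau,\min\{s,\tau\}\}$ with $\tau\le\beta_0$. This shows that (18) holds with $r=1$. By (19),

$$\gamma\le c\ell,\qquad\|\nu^3\|_1\le c\sqrt\mu.$$

**Step 3: cancellation.** Let $\psi=\phi_\mu-\phi_0$, and split $g=g_1+g_2$ with

$$g_1=\psi'(z^*)\,w_0,\qquad g_2=\big(\phi_\mu'(z^*+d)-\phi_\mu'(z^*)\big)w_0.$$

The function $\varrho$ is 1-Lipschitz and at least $2\sqrt\mu$, and $|d|\le c\sqrt\mu$. Hence $\varrho(s)\ge c^{-1}(\sqrt\mu+|z^*|)$ for $s$ between $z^*$ and $z^*+d$. The formula for $\phi_\mu''$ in (5) yields

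$$\|g_2\|_1\le c\|d\|_\infty\,\mu^{-1/2}\|\nu^3\|_1\le c\ell.$$

Let $\varphi\in W$ and $F_\varphi=|\varphi|+|\nabla\varphi|$, so that $\|F_\varphi\|_{W^{1,1}}\le c\|\varphi\|_W$. Where $\omega<1$ we have $|z^*|>\beta_0$, and thus $\psi(z^*)+|\psi'(z^*)|\le c\mu$. Applying (25) with $\Theta=\psi$ and $F=w_0\varphi$, we find

$$\Big|\int_\Omega g_1\varphi\,dx\Big|\le c\int_\Omega\omega\,\psi(z^*)F_\varphi\,dx+c\mu\|\varphi\|_W.$$

Apply (25) once more, with $\Theta(s)=\int_0^s\psi$ and $F=F_\varphi$. Since $0\le\psi\le2\mu/\varrho$ and $z^*$ is bounded, we have $|\Theta(z^*)|\le c\ell$. Altogether,

$$\Big|\int_\Omega g\varphi\,dx\Big|\le c\,\ell\,\|\varphi\|_W. \tag{26}$$

**Step 4: conclusion.** Take $\varphi=Kb$ in (26), with $b\in L_\infty$. The symmetry of $K$ and $\|Kb\|_W\le c\|b\|_1$ give $\|Kg\|_\infty\le c\ell$. Now (24) implies (21). For $q<\infty$ it also implies

$$\|w-w_0\|_q\le c\,\big(\sqrt\mu\,\|\nu\|_1^{1/q}+\ell\big)\le c\,\ell^{1/q}.$$

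The case $q=1$, together with (26) and the formula for $\Delta$ in Lemma 3.1, proves (22).

Finally, $\chi_{\{z>0\}}$ differs from $\theta_0$ only where $|z^*|\le\|d\|_\infty$. This set has measure at most $c\ell$. Since

$$|\tilde v_p-V_0|\le|w-w_0|+|\chi_{\{z>0\}}-\theta_0|\,|w_0|,$$

we obtain (23). $\square$

Table 1 compares the orders with those of [6].

| error | hypotheses besides Assumption 2.1 | order in [6] | order here |
|---|---|---|---|
| $v_p-V_0$ in $L_q$ | none | – | convergence |
| $v_p-V_0$ in $L_q$ | (18) | – | $\min\{r/(2q),1/2\}$ |
| $v_p-V_0$ in $L_q$ | (18), $\Omega_0$ null | $r/(2q)$ | $\min\{r/(2q),1\}$ |
| $v_p-V_0$ in $L_\infty(D_\beta)$ | (18), 4.5(a) | $r/4$ | $\min\{r/2,1\}$ |
| $v_p-V_0$ in $L_\infty(D_\beta)$ | 4.5(a), (b) | $1/4$ | $1$ |
| $\tilde v_p-V_0$ in $L_q$ | 4.5(a), (b) | – | $1/q$ |

Table 1: Exponents of $\mu$, up to the logarithms stated above, for $1\le q<\infty$. The results of [6] require a convex quadratic objective, $r\le1$ and $q\ge2$.

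## 5 Examples

### 5.1 Sharpness of the Rates

Let $\Omega=(-1,1)$, $P=\mathbb R$, $p^*=0$ and $\delta p=1$. Given $z^*\in L_\infty$, put $u^*=(z^*)^+$ and consider

$$\min_{u\ge0}\ \frac12\int_\Omega u^2\,dx+\frac12\Big(\int_\Omega(u-u^*)\,dx\Big)^2-\int_\Omega(z^*+p)\,u\,dx.$$

The solution for $p=0$ is $u^*$, with multiplier $\eta^*=u^*-z^*$. Here $Kb=\int_\Omega b\,dx$ is positive semidefinite of rank one, so the problem belongs to the class of [6]. We have $h=1$ and $k=0$. The functions $d$, $\zeta$, $w$ and $w_0$ are constant, with

$$w=\Big(1+\int_\Omega\theta\,dx\Big)^{-1},\qquad w_0=\Big(1+\int_\Omega\theta_0\,dx\Big)^{-1}\ge\frac13.$$

Note also that $|v_p-V_0|\ge|w-w_0|/2$.

**A null weakly active set.** Take $z^*=|x|^{1/r}$, so that $m(\tau)=2\tau^r$ for $\tau\le1$. By (16) and the reverse inequality in (19), all orders in Corollary 4.3(a) are attained. Since $\theta_0=1$, Lemma 2.3 gives

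$$w-w_0\asymp\int_\Omega(1-\theta)\,dx\asymp\|\nu^2\|_1.$$

Hence (20) is sharp as well.

**A weakly active interval.** Take $z^*=(x^+)^{1/r}$, so that $\Omega_0=(-1,0]$. Subtracting (11) from (8) at $t=0$ gives

$$|d-\zeta|\ge\frac13\int_\Omega e\,dx\ge c^{-1}\sqrt\mu\,\|\nu\|_1.$$

Both $d$ and $\zeta$ are $O(\sqrt\mu)$, so $\phi_\mu''\ge c^{-1}\mu^{-1/2}$ between them. Thus $|\theta-\theta_0|\ge c^{-1}\|\nu\|_1$ on $\Omega_0$. Lemma 3.1 and (16) yield

$$E_q(\mu)\ge c^{-1}\big(\|\nu^2\|_q+\|\nu\|_1\big).$$

All orders in Corollary 4.3(b) are therefore attained, including the logarithm for $r=q=1$.

In this example, Remark 3.3 gives $\xi^2=2/3$ and $\theta_0=2/5$ on $\Omega_0$, and $w_0=5/12$. On $\Omega_0$ the interior point control sensitivities tend to $1/6$, whereas the right and left derivatives of the optimal control are $1/3$ and $0$.

**A transversal crossing.** Take $z^*=x$. Then Assumption 4.5 holds, with $w_0=1/2$. By (8) and Lemma 2.3,

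$$-d=\frac12\int_\Omega e\,dx\asymp\mu|\ln\mu|.$$

Moreover,

$$\int_\Omega\theta\,dx=\phi_\mu(1+d)-\phi_\mu(-1+d)=1+d+O(\mu).$$

Hence $w-w_0\asymp\mu|\ln\mu|$. This shows that (21) is sharp, and so is (22), with $\varphi=1$. The rounded sensitivity has an error of order one on an interval of length $|d|$, so (23) is sharp too.

### 5.2 A Semilinear Elliptic Control Problem

Let $n\le3$, and let $\Omega$ have a $C^2$ boundary. Let $N\in C^3(\mathbb R)$ be nondecreasing, let $y_d$ be Lipschitz, and let $\alpha>0$ and $a\ne0$ be constants. For $p\in\mathbb R$, consider, in the original variables,

$$\min_{u\ge a}\ \frac12\|y-y_d+p\|_2^2+\frac\alpha2\|u\|_2^2,\qquad-\Delta y+N(y)=u\ \text{ in }\Omega,\quad y=0\ \text{ on }\partial\Omega.$$

Let $S_y=(-\Delta+N'(y))^{-1}$, with homogeneous Dirichlet conditions. The control-to-state map is twice continuously differentiable [13, Chapter 4]. With the adjoint state $\Phi=S_y(y-y_d+p)$, we have $G=\alpha u+\Phi$ and

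$$G'(u,p)(\xi,\pi)=\alpha\xi+S_y\big[(1-N''(y)\Phi)\,S_y\xi+\pi\big].$$

For $y$ in a bounded subset of $L_\infty$, the operator $S_y$ is uniformly bounded from $L_2$ to $H^2(\Omega)\subset W$. By duality it is also uniformly bounded from $L_1$ to $L_2$. Hence

$$K=S_{y^*}\big(1-N''(y^*)\Phi^*\big)S_{y^*}$$

is symmetric and satisfies $\|Kb\|_W\le c\|b\|_1$.

The difference $y-y^*$ solves a linear equation with a bounded nonnegative potential, so $\|y-y^*\|_2\le c\|u-u^*\|_1$. The identity $S_y-S_{y^*}=-S_y(N'(y)-N'(y^*))S_{y^*}$ gives

$$\|S_y-S_{y^*}\|_{L_2\to L_\infty}\le c\|u-u^*\|_1.$$

For $p=p^*$, the same bound follows for $\|\Phi-\Phi^*\|_\infty$ and $\|N''(y)-N''(y^*)\|_2$. Consequently,

$$\|B(u,p^*)(\xi,\pi)\|_\infty\le c\|u-u^*\|_1(\|\xi\|_\infty+|\pi|).$$

Condition (14) holds because $\Phi$ is affine in $p$. Thus Theorems 4.2 and 4.4 apply at every stationary point where $A$ is coercive on $H$. For $N=0$ this coercivity is automatic.

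Suppose in addition that $-\alpha a$ is a regular value of $\Phi^*$. In the normalized variables, $z^*=-(\Phi^*+\alpha a)/\sqrt\alpha$. This function belongs to $C(\overline\Omega)\cap C^2(\Omega)$ by interior Schauder estimates. It does not vanish on $\partial\Omega$, and its zero set is a null set. The function $w_0=h-K\theta_0w_0$ lies in $S_{y^*}(L_\infty)$ and is therefore Lipschitz. Hence Assumption 4.5 holds, and Theorem 4.6 applies.

This also bounds the error of the state sensitivities $y_p=S_yu_p$. Let $u'$ be the control component of $v'(\delta p)$. Then

$$y_p(p^*,\mu)-S_{y^*}u'=(S_y-S_{y^*})u_p+S_{y^*}(u_p-u').$$

We estimate the first term by (17) with $q=1$, and the second by (22) with $\varphi=S_{y^*}b$, $\|b\|_2\le1$. This gives

$$\|y_p(p^*,\mu)-y_p(p^*,0)\|_2\le c\,\mu|\ln\mu|.$$

The estimate concerns the continuous problem with one bound. It does not apply to the discretized problem with two bounds for which orders near $1/2$ are reported in [6, Table 3].
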